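# Trust Region Subproblems and Envelopes of Quadratic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region subproblem of a conic model hides a quadratic one. In this paper we ask which smooth models behave in this way, with no bound on their degree or number of coefficients. Suppose that at every point the third derivative of a smooth function vanishes on a subspace of codimension $r$. We prove that, locally on a dense open set, the function is the envelope of a family of quadratics with at most $54r^4$ parameters, whatever the number of variables. Conversely, the third derivative of an envelope with $K$ parameters vanishes on a subspace of codimension at most $K$.

We apply this to classes of smooth models that are closed under null space reduction, translation and rescaling, and whose Hessian can be chosen freely. Such a class either approximates every cubic form, and inherits an NP-hard subproblem, or consists of these local envelopes with a bounded number of parameters. For envelopes with a bounded holomorphic extension to a ball of twice the trust region radius, a randomized algorithm solves the subproblem globally, to any given accuracy, in quasi-polynomially many exact real operations.

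**Key words.** trust region method, conic model, nonquadratic model, envelope, slice rank.

**AMS (MOS) subject classification.** 65K05, 90C26, 90C60, 53A15

## 1. Introduction

Trust region methods rest on the fact that a quadratic function, convex or not, can be minimized efficiently over a ball [20]. Many authors have looked for models that carry more information about the objective function and keep this property. For the problem of minimizing $f(x)$ subject to $A^Tx=b$, the subproblem at a feasible point is

$$\min\quad \psi(s) \tag{1.1}$$
$$\text{s.t.}\quad A^Ts=0,\quad \|s\|\le\Delta, \tag{1.2}$$

where $\psi$ is the model, $s\in R^n$ and the norm is Euclidean.

Davidon [9] proposed the conic model

$$\psi(s)=f+\frac{g^Ts}{1-h^Ts}+\frac12\frac{s^TBs}{(1-h^Ts)^2}, \tag{1.3}$$

and Di and Sun [11] combined it with a trust region. Sun, Yuan and Yuan [26] made the two observations from which we start. First, eliminating the linear constraints by an orthonormal null space basis gives a conic model again. Second, a collinear scaling turns the reduced subproblem into a quadratic one, provided that the horizon $h^Ts=1$ misses the trust region. Ni [23] treated the other positions of the horizon.

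The conic model is a function of two quadratics, where "quadratic" always means degree at most two. The tensor models of Schnabel and Chow [24] are also functions of a few quadratics. Polynomial equations in a fixed number of quadratics can be solved in polynomial time, by work of Barvinok [1] and Grigoriev and Pasechnik [15]. In contrast, Nesterov [22] showed that minimizing a cubic form over a ball is NP-hard. Recent papers identify easy instances among polynomials of higher degree [7], [19], [25].

These results do not say what a model *must* look like if its subproblem is to be tractable. For polynomials of fixed degree there are algebraic tools for such questions. A nontrivial closed condition that survives linear substitutions forces a form to be built from boundedly many forms of lower degree [3], [4], [10], [12]. Over an algebraically closed field, forms that admit no such short expression specialize to all forms in fewer variables [2], [17]. This suggests that a model either contains hard cubic problems or is a function of boundedly many quadratics. For smooth models this is false, as the example in Section 2 will show.

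A better guide comes from differential geometry. A function whose Hessian has constant rank $r$ is locally the envelope of an $r$-parameter family of affine functions; see Hartman and Nirenberg [16]. Landsberg [18] gave differential criteria for a variety to be an intersection of quadrics.

In this paper we prove a third order counterpart of the theorem on the Hessian rank, which we have not found in the literature. The rank of the Hessian is replaced by the slice rank of the third derivative, and affine functions are replaced by quadratics. The representation is local and holds on a dense open set. The main difficulty is that the null spaces of a Hessian form an integrable distribution, while the subspaces on which a third derivative vanishes are not even unique.

As a consequence, the first observation of [26] forces a form of the second. Consider any class of smooth models that is closed under null space reduction, translation and rescaling, and has a free Hessian. If its subproblem can be solved in polynomial time from approximate data and $P\ne NP$, then near the points of a dense open set its members are quadratic models with a bounded number of hidden parameters.

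In Section 2 we describe envelope models. The representation theorem is proved in Section 3. Section 4 gives the consequences for classes of models, and an algorithm for analytic envelopes.

## 2. Motivation and Description of the Models

Throughout, "smooth" means $C^\infty$. We write $H=\nabla^2\psi$, and we regard $T=\nabla^3\psi$ as a symmetric trilinear form. A prime denotes a Jacobian.

The conic model (1.3) equals $p(s)/(1-h^Ts)^2$ for a quadratic $p$. Hence it is the stationary value, with respect to $(t_1,t_2)$, of

$$p(s)/t_1^2+t_2(1-h^Ts-t_1),$$

and this expression is quadratic in $s$. We take this property as a definition.

**Definition 2.1** *The function $\psi$ is a $K$-envelope on an open set $U\subset R^n$ if there are a family*

$$Q(t,s)=c(t)+g(t)^Ts+\tfrac12s^TB(t)s, \tag{2.1}$$

*with $B(t)$ symmetric and with coefficients smooth on an open set $V\subset R^K$, and a smooth map $t:U\to V$, such that*

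$$\psi(s)=Q(t(s),s),\qquad \partial_tQ(t(s),s)=0\qquad (s\in U). \tag{2.2}$$

*The envelope is regular if $G=\partial_t^2Q(t(s),s)$ is nonsingular.*

A regular envelope is locally determined by its family, by the implicit function theorem. Adding $t_{K+1}^2$ to $Q$ shows that $K$ can always be increased.

Envelopes have simple optimality conditions. Let the columns of $Z$ be an orthonormal basis of the null space of $A^T$. If a solution $s=Zu$ of (1.1)-(1.2) lies in $U$, then for $t=t(s)$ and some $\mu\ge0$,

$$(Z^TB(t)Z+\mu I)u=-Z^Tg(t), \tag{2.3}$$
$$\mu(\|u\|-\Delta)=0,\qquad \partial_tQ(t,Zu)=0. \tag{2.4}$$

When the matrix in (2.3) is nonsingular, one linear solve eliminates $u$. There remain $K+1$ equations in $K+1$ unknowns, for every $n$. For $K=0$ this is the usual secular equation.

Any smooth function $F(q_1,\dots,q_k)$ of $k$ quadratics is a $2k$-envelope, with family $F(y)+\sum_i\lambda_i(q_i(s)-y_i)$. We shall see that there are many other envelopes.

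The *slice rank* $\operatorname{sr}T$ is the least codimension of a real subspace on which the cubic form $T(x,x,x)$ vanishes. Equivalently, it is the least number of terms in an expression $\sum_i\ell_i(x)q_i(x)$ for this form, with $\ell_i$ linear. The condition $\operatorname{sr}T\le r$ is closed, because the Grassmannian is compact.

**Lemma 2.2** *If $\psi$ is a $K$-envelope on $U$, then $\operatorname{sr}T(s)\le K$ for all $s\in U$.*

**Proof.** By (2.2), $\nabla\psi(s)=\nabla_sQ(t(s),s)$. Differentiating this relation and the second equation of (2.2), we get

$$H(s)=B(t(s))-t'(s)^TG\,t'(s). \tag{2.5}$$

If $t'(s)x=0$, then (2.5) shows that the derivative of $x^THx$ at $s$ in the direction $x$ is zero. Thus $T(s)$ vanishes on the null space of $t'(s)$. □

**Example 2.3** Let $a_1,\dots,a_n$ be distinct positive numbers, and let $\psi$ be the squared distance to the ellipsoid $\sum_ia_iy_i^2\le1$. Outside the ellipsoid, Lagrangian duality gives

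$$\psi(s)=\max_{t>0}\Big\{\sum_i\frac{ta_i}{1+ta_i}s_i^2-t\Big\}.$$

So $\psi$ is a 1-envelope. Suppose that on some open subset it is a smooth function of $k$ quadratics. Its Hessians then lie in a fixed space of dimension at most $k$, up to terms of rank at most $k$. Take $k+1$ points with distinct values $t_j$. By (2.5), some nontrivial combination $\sum_j\gamma_jB(t_j)$ has rank at most $(k+1)^2$. Its diagonal entries are $2a_i\sum_j\gamma_jt_j/(1+t_ja_i)$, and at most $k$ of them vanish. Hence $n-k\le(k+1)^2$, and so $k>\sqrt n-2$.

Thus even slice rank one does not bound the number of quadratics. Families of quadratics are needed.

## 3. Envelope Representation

In this section we prove the converse of Lemma 2.2. The words "after shrinking" mean that the open set under consideration is replaced by a nonempty open subset. After shrinking, any smooth matrix function has constant rank, and its range and null space have smooth bases.

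The first lemma replaces the subspaces on which $T$ vanishes by the tangent spaces of a foliation. It uses the symmetry of the fourth derivative.

**Lemma 3.1** *Let $\psi$ be smooth and $\operatorname{sr}T\le r$ on a nonempty open set $U$. After shrinking, there is a submersion $\sigma:U\to R^k$, with $k\le3r^2+r$, such that the space*

$$\mathcal N(s)=\operatorname{span}\{T(s)(v,w,\cdot):\ v,w\in\ker\sigma'(s)\} \tag{3.1}$$

*has dimension at most $r(r+3)/2$ for all $s\in U$.*

**Proof.** We may assume $r\le n$. We first choose smoothly a subspace $D(s)$ of codimension $r$ on which $T(s)$ vanishes. On the semialgebraic set of forms of slice rank at most $r$, such a subspace can be chosen semialgebraically. That set is a finite union of analytic submanifolds, on each of which the choice is analytic [6], [13]. Their inverse images under $s\mapsto T(s)$ are locally closed and cover $U$, so one of them has an interior point. This gives $D(s)$ after shrinking.

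Let $W$ be the annihilator of $D$. By polarization, the linear forms $T(x,y,\cdot)$ with $x,y\in D$ lie in $W$. Let $W_0$ be their span. After shrinking, $W$ has a basis of smooth 1-forms $\ell_1,\dots,\ell_r$, of which the first $j$ are a basis of $W_0$. Write

$$T(x,y,\cdot)=\sum_{i\le j}q_i(x,y)\,\ell_i\qquad(x,y\in D). \tag{3.2}$$

The $q_i$ are symmetric bilinear forms on $D$, and the vectors $(q_i(x,x))_{i\le j}$ span $R^j$.

Fix a point $s$, and choose vectors $w_1,\dots,w_r$ with $\ell_i(w_l)=\delta_{il}$ at $s$. Put $\Gamma_i(u,x)=(\partial_u\ell_i)(x)$, so that

$$d\ell_i(u,v)=\Gamma_i(u,v)-\Gamma_i(v,u).$$

A vector $x\in D(s)$ extends to a smooth section $X$ of $D$ by adding a combination of the $w_i$ that vanishes at $s$. From $\ell_i(X)=0$ we obtain $\partial_uX=-\sum_i\Gamma_i(u,x)w_i$ at $s$. Differentiating $T(X,X,X)=0$ and using (3.2), we find

$$\nabla^4\psi(u,x,x,x)=3\sum_{i\le j}q_i(x,x)\,\Gamma_i(u,x).$$

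Now differentiate with respect to $x$ in a direction $v\in D(s)$:

$$\nabla^4\psi(u,v,x,x)=\sum_{i\le j}\big[2q_i(x,v)\Gamma_i(u,x)+q_i(x,x)\Gamma_i(u,v)\big].$$

The left side is symmetric in $u$ and $v$. Therefore, for all $u,v,x\in D(s)$,

$$\sum_{i\le j}q_i(x,x)\,d\ell_i(u,v)=2\sum_{i\le j}\big[q_i(x,u)\Gamma_i(v,x)-q_i(x,v)\Gamma_i(u,x)\big]. \tag{3.3}$$

Choose $x_1,\dots,x_j\in D(s)$ such that the matrix $(q_i(x_l,x_l))$ is nonsingular. Suppose that $v\in D(s)$ satisfies the $2j^2$ linear conditions

$$q_i(x_l,v)=0,\qquad \Gamma_i(v,x_l)=0\qquad(i,l\le j).$$

Then (3.3) gives $d\ell_i(u,v)=0$ for all $u\in D(s)$ and $i\le j$. The $jr$ further conditions $d\ell_i(w_l,v)=0$ extend this to all $u\in R^n$. Hence

$$E=\{v:\ \ell_i(v)=0,\ d\ell_i(\cdot,v)=0\ \text{ for } i\le j\}$$

has codimension at most $r+2j^2+jr\le3r^2+r$ at every point.

After shrinking, this codimension is a constant $k$. By Cartan's formula, the Lie derivatives of $\ell_i$ and $d\ell_i$, $i\le j$, along a section of $E$ are zero. It follows that the bracket of two sections of $E$ is a section of $E$. By the Frobenius theorem, after shrinking, $E=\ker\sigma'$ for a submersion $\sigma$ into $R^k$.

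It remains to bound $\dim\mathcal N$. We have $E\subset D+\operatorname{span}\{w_l:l>j\}$. For $x,y\in D$ and $l>j$, (3.2) gives $T(x,y,w_l)=0$. So both $T(x,y,\cdot)$ and $T(x,w_l,\cdot)$ belong to $W$. Thus $\mathcal N$ lies in the span of $W$ and the forms $T(w_i,w_l,\cdot)$, and its dimension is at most $r+r(r+1)/2$. □

Next we show that, up to a term of low rank, the Hessian depends on few parameters. The computation (3.5) is the classical prolongation argument for osculating spaces (see [8], [14]). We apply it to the graph of the gradient over each leaf.

**Lemma 3.2** *Let $\sigma:U\to R^k$ be a submersion such that the spaces (3.1) have dimension at most $e$, and put $p=k+e$. After shrinking, there is a smooth symmetric matrix function $B(s)$ such that the Jacobian of $s\mapsto B(s)$ has rank at most $k+p^2$, and*

$$\operatorname{rank}(H(s)-B(s))\le2p.$$

**Proof.** Complete $\sigma$ to local coordinates $(\sigma,y)$, with $y\in R^{n-k}$, and let subscripts denote derivatives with respect to $y$. For $\Phi=(s,\nabla\psi(s))\in R^{2n}$ we have

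$$\Phi_i=(s_i,Hs_i),\qquad \Phi_{ij}=(s_{ij},\,Hs_{ij}+T(s_i,s_j,\cdot)).$$

Let $O_1$ be the span of the $\Phi_i$, and let $O_2$ be the span of the $\Phi_i$ and $\Phi_{ij}$. Then $\dim O_1=n-k$ and

$$O_2\subset\{(v,Hv+\nu):\ v\in R^n,\ \nu\in\mathcal N\}. \tag{3.4}$$

Hence $\dim O_2/O_1\le p$. After shrinking, there are at most $p$ fixed index pairs $(i_a,j_a)$ such that the $\Phi_{i_aj_a}$ form a basis of $O_2$ modulo $O_1$. Thus, with smooth coefficients,

$$\Phi_{ij}\equiv\sum_a\kappa^a_{ij}\Phi_{i_aj_a}\pmod{O_1}.$$

Differentiation gives $\Phi_{ijl}\equiv\sum_a\kappa_{ij}^a\Phi_{i_aj_al}$ modulo $O_2$. Apply this relation again with $(l,i_a,j_a)$ in place of $(i,j,l)$. The result is

$$\Phi_{ijl}\equiv\sum_{a,b}\kappa^a_{ij}\,\kappa^b_{li_a}\,\Phi_{i_bj_bj_a}\pmod{O_2}. \tag{3.5}$$

At a given point, let $\xi\in R^{n-k}$ satisfy $\sum_l\xi_l\kappa^b_{li_a}=0$ for all $a,b$. These are at most $p^2$ conditions. By (3.5), the derivatives along $\xi$ of all the vectors that span $O_2$ lie in $O_2$. So the orthogonal projector $\Pi$ onto $O_2$ has zero derivative along $\xi$. Consequently the Jacobian of $s\mapsto\Pi(s)$ has rank at most $k+p^2$.

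Let $\Pi_1$ and $\Pi_2$ be the first and last $n$ rows of $\Pi$. After shrinking, $\Pi_1$ has constant rank. Define

$$C=\Pi_2\Pi_1^+,\qquad B=\tfrac12(C+C^T),$$

where $\Pi_1^+$ is the Moore-Penrose inverse. This inverse is smooth on matrices of a fixed rank. Hence $B$ is a smooth function of $\Pi$, which gives the bound on its Jacobian.

If $v\in\ker\sigma'$, then $v$ is in the range of $\Pi_1$, and so $(v,Cv)=\Pi\,\Pi_1^+v\in O_2$. By (3.4), $(C-H)v\in\mathcal N$. Therefore $\operatorname{rank}(C-H)\le k+e=p$. Since $H$ is symmetric, $\operatorname{rank}(H-B)\le2p$. □

We can now give the main theorem.

**Theorem 3.3** *Let $\psi$ be smooth on an open set $\Omega\subset R^n$, and assume that $\operatorname{sr}\nabla^3\psi(s)\le r$ for all $s\in\Omega$. Then every point of a dense open subset of $\Omega$ has a neighborhood on which $\psi$ is a $K$-envelope, with*

$$K\le54r^4,$$

*and with $t$ a submersion.*

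**Proof.** It suffices to find one such neighborhood inside any nonempty open subset of $\Omega$. The case $r=0$ is trivial. For $r\ge1$, Lemmas 3.1 and 3.2 give $B(s)$ with

$$k\le p\le3r^2+r+r(r+3)/2\le6r^2.$$

Define

$$g(s)=\nabla\psi(s)-B(s)s,\qquad c(s)=\psi(s)-g(s)^Ts-\tfrac12s^TB(s)s.$$

Their directional derivatives are

$$\partial_vg=(H-B)v-(\partial_vB)s,\qquad \partial_vc=-(\partial_vg)^Ts-\tfrac12s^T(\partial_vB)s.$$

Both vanish if $\partial_vB=0$ and $(H-B)v=0$. So the Jacobian of $s\mapsto(c,g,B)$ has rank at most $k+p^2+2p\le54r^4$.

After shrinking, this rank is a constant $K$. By the constant rank theorem, $c$, $g$ and $B$ are then smooth functions of a submersion $t(s)\in R^K$. Let $Q$ be the corresponding family (2.1). By construction,

$$Q(t(s),s)=\psi(s),\qquad \nabla_sQ(t(s),s)=\nabla\psi(s).$$

Differentiating the first equation and subtracting the second gives $t'(s)^T\partial_tQ=0$. Since $t$ is a submersion, $\partial_tQ(t(s),s)=0$. □

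At the cost of more parameters, the envelope can be made regular.

**Theorem 3.4** *Under the conditions of Theorem 3.3, every point of a dense open subset of $\Omega$ has a neighborhood on which $\psi$ is a regular $\bar K$-envelope, where $\bar K=2^{K_0+2}K_0$ and $K_0=54r^4$.*

**Proof.** Start from the family $Q$ and the submersion $t$ of Theorem 3.3. Consider lists $Y=(Y_1,\dots,Y_N)$ of quadratics in $s$, with coefficients smooth in $t$, such that

$$\partial_tQ(t,s)=P(t,Y(t,s)) \tag{3.6}$$

identically in $t$ and $s$, for some smooth $P$. Some members will be marked, and marked members will be affine in $s$. We begin with $Y=\partial_tQ$ and no marks. We first arrange that the gradients $\nabla_sY_i(t(s),s)$ are linearly independent.

After shrinking and deleting redundant members, the marked members have independent gradients. Shrink so that the whole set of gradients has constant rank, and suppose that it is dependent. After shrinking and renumbering, there is a relation

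$$\sum_i\xi_i(s)\nabla_sY_i(t(s),s)=0,$$

where $\xi$ is smooth, $\xi_1=1$ and $Y_1$ is unmarked. Differentiate it along any $v$ with $t'v=0$ and $\xi'v=0$. This shows that $\sum_i\xi_i(s)\nabla_s^2Y_i(t(s))$ has rank at most $K+N-1$.

Let $\bar s(t)$ be a local right inverse of $t(s)$. The Hessian of the quadratic $\sum_i\xi_i(\bar s(t))Y_i(t,\cdot)$ obeys the same rank bound. After shrinking, this quadratic is therefore a smooth function of $t$ and of at most $K+N$ linear forms in $s$, whose coefficients are smooth in $t$. Replace $Y_1$ by these forms and mark them.

This step preserves (3.6), removes an unmarked member, and at most doubles $N+K$. After at most $K$ steps the gradients are independent, and $N\le2^{K+1}K$.

After shrinking, the constant rank theorem gives a submersion $\tau(s)$ and smooth maps $\bar t,\bar y$ such that

$$t(s)=\bar t(\tau(s)),\qquad Y(t(s),s)=\bar y(\tau(s)).$$

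Put $R(\tau,s)=Y(\bar t(\tau),s)-\bar y(\tau)$. Differentiating $R(\tau(s),s)=0$ gives $(\partial_\tau R)\tau'=-\partial_sY$. Hence $\partial_\tau R$ has rank $N$. Near a point $(\tau(s_0),s_0)$, split $\tau=(\rho,\eta)$ so that $\partial_\rho R$ is square and nonsingular. The set $\{R=0\}$ is locally a graph $\rho=\rho(\eta,s)$.

By (2.2) and (3.6), $P(\bar t(\tau),\bar y(\tau))=0$ on the range of $\tau$, which is open. So $\partial_tQ(\bar t(\tau),s)=0$ on the whole graph. Along the graph, $Q(\bar t(\tau),s)$ is therefore independent of $\eta$. It equals $\psi(s)$, since the graph contains $(\tau(s),s)$.

Now fix $\eta$ at its value at $s_0$, and define

$$\tilde Q(\rho,\lambda,s)=Q(\bar t(\rho,\eta),s)+\lambda^TR(\rho,\eta,s).$$

This family is quadratic in $s$ and has $2N\le\bar K$ parameters. It is stationary at $\rho=\rho(\eta,s)$, $\lambda=0$, with value $\psi(s)$. Its Hessian in $(\rho,\lambda)$ has a zero $\lambda\lambda$ block and nonsingular off-diagonal blocks, so it is nonsingular. □

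Lemma 2.2 and Theorem 3.4 describe all smooth functions whose third derivative has bounded slice rank, locally on a dense open set and up to the value of the bound. They are the nondegenerate critical values of families of quadratics with boundedly many parameters. For a regular envelope, (2.3)-(2.4) is locally equivalent to the Kuhn-Tucker conditions of the subproblem.

## 4. Complexity of the Subproblem

In this section we show that the hypothesis of Theorem 3.3 is forced by tractability.

A *model* is a smooth function on an open neighborhood of the origin in some $R^n$. A class $\mathcal M$ of models is *admissible* if, together with $\psi$, it contains

$$u\mapsto\alpha\,\psi(a+\beta Zu)+\gamma \tag{4.1}$$

for all $a$ in the domain of $\psi$, all matrices $Z$ with $n$ rows and $Z^TZ=I$, all $\alpha,\beta>0$ and all real $\gamma$. That is, the class survives the elimination of linear constraints and changes of origin and units.

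The class has a *free Hessian* if for each $\psi\in\mathcal M$ there is a smooth $\omega$, with $\omega(0)\ne0$, such that $\psi+\omega\,s^TBs\in\mathcal M$ for all symmetric $B$. Conic models have both properties, with $\omega=(1-h^Ts)^{-2}$.

A cubic form is a *limit* of $\mathcal M$ if some sequence of members, whose domains eventually contain each ball, converges to it with all derivatives uniformly on each ball.

For a symmetric bilinear form $H$ and a symmetric trilinear form $T$, write $H\circ Z$ and $T\circ Z$ for the forms $H(Zu,Zu)$ and $T(Zu,Zu,Zu)$. The following polarization device is due to Draisma [12]; see also [3].

**Lemma 4.1** *Let $F$ be a polynomial with $F(H\circ Z,T\circ Z)=0$ for all $Z=(z_1,\dots,z_m)\in R^{n\times m}$. Let $l$ be a linear form on $R^m$, and let $\delta$ be the derivative of $F$ at $(H\circ Z,T\circ Z)$ in the direction $(0,l^3)$. Then $\delta\,T(x,x,x)$ equals a polynomial, depending only on $F$ and $l$, in*

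$$H(z_i,z_j),\quad T(z_i,z_j,z_k),\quad H(z_i,x),\quad T(z_i,z_j,x),\quad H(x,x),\quad T(z_i,x,x).$$

*If $\delta\neq0$, then $\operatorname{sr}T\le m(m+3)/2$.*

**Proof.** Replace $Zu$ by $Zu+\lambda\,l(u)x$ and take the coefficient of $\lambda^3$. One term is $\delta\,T(x,x,x)$. The others are products of the listed quantities and have degree three in $x$. So each of them contains one of the $m(m+3)/2$ listed linear forms. □

The next lemma is a version, for real forms and orthonormal substitutions, of the universality theorems of [2] and [17]. We use Birch's theorem [5]: for every $j$, each cubic form in sufficiently many variables vanishes on a subspace of dimension $j$. The real case follows from the rational one by taking limits.

**Lemma 4.2** *For every $j$ there is an $m$ with the following property. Assume that $H$ has at least $m$ eigenvalues of each sign and that $\operatorname{sr}T>m(m+3)/2$. Then for each cubic form $\varphi$ on $R^j$ there are $\epsilon>0$ and $Z\in R^{n\times j}$ such that*

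$$Z^TZ=I,\qquad H\circ Z=0,\qquad T\circ Z=\epsilon\varphi.$$

**Proof.** Take $m=2b\ge2j+j(j+1)/2$, with $b$ so large that Birch's theorem applies in $R^b$. Consider the map $Z\mapsto(H\circ Z,T\circ Z)$ on $R^{n\times m}$.

Suppose that its components satisfy a nonzero polynomial relation $F$, and take one of least degree. The map $Z\mapsto H\circ Z$ is onto, so $F$ involves the cubic argument. Since the cubes $l^3$ span the cubic forms, the derivative of $F$ in some direction $(0,l^3)$ is a nonzero polynomial of lower degree. By minimality, $\delta\ne0$ for some $Z$. Lemma 4.1 then contradicts the assumption on $T$.

The components are therefore algebraically independent, and the map is a submersion on a dense set. So its image contains a neighborhood of a pair whose quadratic form has signature $(b,b)$. That form vanishes on a subspace of dimension $b$. By Birch's theorem, both forms vanish on a subspace $L$ of dimension $j$.

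Take coordinates $(y,v)$ in $R^m$ with $L=\{v=0\}$, and label some of the coordinates of $v$ as $v_i$ and $v_{ik}$. Add $\eta\sum_iv_iy_i$ to the quadratic form and $\eta\sum_{i\le k}v_{ik}y_iy_k$ to the cubic form. Both still vanish on $L$. Consider the linear map that sends a direction to the derivatives of the two forms in that direction, restricted to $L$. A square submatrix of full size changes by $\eta I$. So for small $\eta\ne0$ this map is onto the pairs of linear and quadratic forms on $L$.

The perturbed pair equals $(H\circ Z_1,T\circ Z_1)$ for some $Z_1$, and the surjectivity forces $Z_1$ to be injective on $L$. Let $Z_0$ be an orthonormal basis of $Z_1L$. Then $H\circ Z_0=0$ and $T\circ Z_0=0$, and

$$x\mapsto\big(H(x,Z_0u),\,T(x,Z_0u,Z_0u)\big)$$

is onto the pairs of linear and quadratic forms in $u$. This map vanishes on the range of $Z_0$, so it is onto from the orthogonal complement of that range. Hence every pair of a quadratic and a cubic form on $R^j$ can be written as

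$$\big(2H(Xu,Z_0u),\ 3T(Xu,Z_0u,Z_0u)\big)\quad\text{with } Z_0^TX=0.$$

Such $X$ are tangent at $Z_0$ to the manifold $\{Z\in R^{n\times j}:Z^TZ=I\}$. On this manifold, $Z\mapsto(H\circ Z,T\circ Z)$ is thus a submersion at $Z_0$. Its image contains $(0,\epsilon\varphi)$ for small $\epsilon$. □

**Theorem 4.3** *Let $\mathcal M$ be an admissible class with a free Hessian. Then exactly one of the following holds.*

*(a) Every cubic form, in any number of variables, is a limit of $\mathcal M$.*

*(b) There is a $K$ such that every $\psi\in\mathcal M$ is a regular $K$-envelope near each point of a dense open subset of its domain.*

*If $\mathcal M$ is only admissible and (a) fails, then there is a $\nu$ such that (b) holds with the domain replaced by the set where $\nabla^2\psi$ has at least $\nu$ eigenvalues of each sign.*

**Proof.** Suppose that a cubic form $\varphi$ on $R^j$ is not a limit. Take $m$ from Lemma 4.2, and put $\nu=m+1$ and $r=m(m+3)/2+1$.

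Let $\psi\in\mathcal M$, and let $H(a)$ have at least $\nu$ eigenvalues of each sign. If $\operatorname{sr}T(a)>r$, then Lemma 4.2 applies on a hyperplane orthogonal to $\nabla\psi(a)$. It gives an orthonormal $Z$ with

$$\psi(a+Zu)=\psi(a)+\tfrac{\epsilon}{6}\varphi(u)+O(\|u\|^4).$$

By (4.1), the functions $6[\psi(a+\beta Zu)-\psi(a)]/(\epsilon\beta^3)$ belong to $\mathcal M$. As $\beta\to0$ they converge to $\varphi$ with all derivatives on each ball, which is a contradiction. So $\operatorname{sr}T(a)\le r$, and Theorem 3.4 gives the last assertion.

Now let the Hessian be free, and let $a$ be any point of the domain. By (4.1) we may assume $a=0$. If $n\ge2\nu$, choose $B$ so that the Hessian of $\psi+\omega\,s^TBs$ at $0$ has $\nu$ eigenvalues of each sign. The cubic Taylor term changes by $(\nabla\omega(0)^Ts)(s^TBs)$, so $\operatorname{sr}T(0)\le r+1$. If $n<2\nu$, the same bound holds because $2\nu\le r+1$. Theorem 3.4 gives (b).

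Finally, assume (b), with $K\ge1$. By Lemma 2.2 and closedness, every cubic form that is a limit has slice rank at most $K$. In $m=3K$ variables, these forms make up a semialgebraic set of dimension at most

$$\frac{Km(m+3)}{2}<\frac{m(m+1)(m+2)}{6}. \tag{4.2}$$

The right side is the dimension of the space of all cubic forms, so (a) fails. □

The eigenvalue condition in the last assertion cannot be dropped. Models with positive semidefinite Hessians form an admissible class that satisfies neither (a) nor (b).

**Corollary 4.4** *Let $\mathcal M$ be admissible with a free Hessian. Suppose that a deterministic algorithm finds, to within $\epsilon$, the minimum over the unit ball of each $\psi\in\mathcal M$ that is defined and satisfies $|\psi|\le1$ there. Suppose that it runs in time polynomial in $n$ and $1/\epsilon$, and reads $\psi$ only through values and derivatives at rational points of the ball, each to a positive tolerance of its choice. Then either $P=NP$ or (b) holds.*

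**Proof.** Assume (a). We use Nesterov's construction [22]. For a graph with $N$ vertices and clique number $k\ge2$, let $\varphi(y,w)=\sum y_iy_jw_{ij}$, summed over the edges. The Motzkin-Straus theorem [21] says that the maximum of $\sum y_i^2y_j^2$ on $\|y\|=1$ is $(1-1/k)/2$. Hence the minimum of $\varphi$ on the unit ball is

$$-\sqrt{\tfrac{2}{27}\,(1-1/k)}.$$

Knowing this number to within $1/(20N^2)$ determines $k$.

Run the algorithm with this accuracy on the exact data of $\varphi$. Within its time bound it makes finitely many queries. The answers are also valid for all sufficiently late members of a sequence in $\mathcal M$ that converges to $\varphi$. So the algorithm stops in time, and its output is correct for these members and hence for $\varphi$. This computes the clique number in polynomial time. □

In the other direction, a local envelope structure is enough for global minimization when the model is analytic. The family $Q$ need not be known. Some restriction beyond smoothness is to be expected here, since a smooth function of one linear form can vanish outside an exponentially small cap of the ball.

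We use the following result of Grigoriev and Pasechnik [15, Theorem 1.2]. If $Y$ is a list of $N$ quadratics in $n$ variables and $P$ is a polynomial of degree at most $d$, then $(dn)^{O(N)}$ operations suffice to decide whether $P(Y(s))=0$ has a real solution and to compute one. Operations are exact arithmetic operations and comparisons. The solution is given exactly, by a real univariate representation.

**Algorithm 4.5** *(Global Solution of the Subproblem for an Analytic Envelope)*

*Step 0.* Given $K\ge1$ and $0<\epsilon\le M$, set $m=3K$ and $d=\lceil\log(8M/\epsilon)/\log(3/2)\rceil$.

*Step 1.* Draw $a$ uniformly from $\|a\|\le\Delta/5$, and draw independent standard Gaussian vectors $z_1,\dots,z_m$. Evaluate the derivatives of $\psi$ at $a$ up to order $3d+2$.

*Step 2.* With $\partial^\alpha=\partial_{z_1}^{\alpha_1}\cdots\partial_{z_m}^{\alpha_m}$, let $Y(x)$ be the list of the forms

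$$\nabla(\partial^\alpha\psi)(a)^Tx,\qquad x^T\nabla^2(\partial^\alpha\psi)(a)\,x\qquad(|\alpha|\le3d).$$

*Step 3.* Solve a linear system for a polynomial $P$ of degree at most $d$ such that $P(Y(s-a))$ is the Taylor polynomial of $\psi$ of order $d$ at $a$.

*Step 4.* Bisect on $\theta\in[-2M,2M]$ until the interval has length at most $\epsilon/2$. At each step use [15] to test whether

$$\|A^Ts\|^2+(\|s\|^2+v_1^2-\Delta^2)^2+(P(Y(s-a))+v_2^2-\theta)^2=0 \tag{4.3}$$

has a real solution $(s,v)$. Return a solution $s$ for the final upper end point.

**Theorem 4.6** *Let $\psi$ be a real function with a holomorphic extension, bounded by $M$, to the complex ball $\|s\|<2\Delta$. Assume that $\psi$ is a $K$-envelope on some nonempty open subset of the real part of this ball. Then, with probability one, Algorithm 4.5 returns a feasible point of (1.1)-(1.2) whose value is within $\epsilon$ of the global minimum. The number of exact derivative values and real operations is at most*

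$$\exp\big(C_K\,d^{3K}\log(dn)\big),\qquad d=O(\log(2M/\epsilon)),$$

*where $C_K$ depends only on $K$.*

**Proof.** We first show that Step 3 can be carried out. By Lemma 2.2, (4.2) and analytic continuation, there is a nonzero polynomial $F$ with $F(T(s)\circ Z)=0$ for all real $s$ in the ball and all $Z\in R^{n\times m}$. Take one of least degree. As in Lemma 4.2, for some $l$ the analytic function $\delta(s,Z)$ of Lemma 4.1 is not identically zero. So $\delta(a,Z)\ne0$ with probability one, where $Z=(z_1,\dots,z_m)$.

Let $\mathcal D=\sum_ix_i\,\partial/\partial s_i$. For $j\ge3$ and $s$ near $a$, let $\mathcal A_j$ be the real algebra of functions of $(s,x)$ generated by

$$1/\delta,\quad \partial^\alpha\psi,\quad \mathcal D\partial^\alpha\psi,\quad \mathcal D^2\partial^\alpha\psi\qquad(|\alpha|\le j).$$

Lemma 4.1 says that $\mathcal D^3\psi\in\mathcal A_3$. Since $\delta$ is a polynomial in the $\partial^\alpha\psi$ with $|\alpha|=3$, each $\partial_{z_i}$ maps $\mathcal A_j$ into $\mathcal A_{j+1}$. Therefore $\mathcal D^3\partial^\alpha\psi\in\mathcal A_{|\alpha|+3}$, and so $\mathcal D$ maps $\mathcal A_j$ into $\mathcal A_{j+3}$. It follows that $\mathcal D^j\psi\in\mathcal A_{3d}$ for all $j\le d$.

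At $s=a$ the generators become constants or members of $Y$. Thus $P$ exists. Its degree can be taken at most $d$, because the members of $Y$ are homogeneous of positive degree.

For $\|s\|\le\Delta$, the function $\lambda\mapsto\psi(a+\lambda(s-a))$ is holomorphic and bounded by $M$ on $|\lambda|<3/2$. By Cauchy's estimates, the Taylor polynomial has error at most $2M(2/3)^d\le\epsilon/4$ on the trust region. Equation (4.3) is solvable exactly when this polynomial takes a value at most $\theta$ at a feasible point. So the value of $\psi$ at the returned point exceeds the minimum by at most $\epsilon/4+\epsilon/2+\epsilon/4=\epsilon$.

The list $Y$ has at most $N=2(3d+1)^{3K}$ members. The system in Step 3 has at most $(N+1)^d$ unknowns and $(n+1)^{2d}$ equations. Step 4 makes $O(d)$ tests, each on a polynomial of degree at most $2d$ in at most $N+3$ quadratics. All these costs, and the number of derivatives in Step 1, are $(dn)^{O(N)}$. □

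For fixed $K$, this bound is polynomial in $n$ at fixed relative accuracy. It is quasi-polynomial at the accuracy $1/\mathrm{poly}(n)$ at which case (a) is NP-hard. We have not obtained a bound polynomial in both $n$ and $1/\epsilon$, nor a version of Theorem 4.6 for inexact data. We do not claim that the bounds on the number of parameters in Theorems 3.3 and 3.4 are sharp.
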